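# Stability in agricultural supply chains: which games arise when the harvest is not depleted?

Claude

*Autonomous unpublished manuscript*

## Abstract

Multidistributor-farmer games describe distributors who buy one product from a farmer with a limited harvest. Bekolli, Guardiola and Meca (2023) state that these games are balanced whenever the farmer's compensation is sustainable and no coalition depletes the harvest. We show that this is false, and we determine what the two assumptions imply. The games they allow are exactly the monotone games in which the farmer alone earns nothing and every distributor has positive marginal contributions. All of them occur with a common linear demand and concave, piecewise linear transport costs.

Keeping sustainable compensation, we then ask how much of the harvest must remain unsold. The core is nonempty if no coalition orders more than one half of it. Under any larger bound, the game among the distributors can be any strictly monotone game. Finally, for each bound on the orders we compute the worst-case subsidy needed for stability, both in general and when unit margins are nonincreasing.

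**Key words:** agricultural supply chain, core, representation of games, cost of stability

## 1 Introduction

Distributors of an agricultural product gain from pooling their orders, and they can gain more by contracting directly with the producer. Such agreements last only if the profit can be divided so that no group prefers to leave. A harvest, however, cannot be enlarged once it has been collected. Groups that are partners in obtaining a discount may therefore be rivals for the product.

Cooperative game theory has produced several positive results for related chains. Guardiola et al. (2007) obtain core allocations for one supplier of unlimited capacity and several retailers. Chen (2009) proves that inventory centralization games with quantity discounts have a nonempty core. Guardiola et al. (2023) consider suppliers whose capacities are divided beforehand into quotas for the retailers.

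Our starting point is Bekolli et al. (2023), henceforth BGM. In their multidistributor-farmer games (MDF-games), every coalition has access to the whole harvest and transport enjoys economies of scale. They impose two assumptions, sustainable compensation (SC) and no depleting the harvest (NDH). They conclude that the game is superadditive and that their altruistic and farmer compensation allocations belong to its core. They leave the removal of NDH for future research.

We find that NDH has to be strengthened. With economies of scale in transport, a coalition can leave part of the harvest unsold because the remainder is too small to be worth shipping. The capacity constraint then shapes the game without ever holding with equality. A two-distributor example is enough to refute the conclusions above. Our purpose is to measure the full extent of this effect. Call the largest fraction of the harvest ordered by a coalition the *load* of the situation. Our contributions, all under SC, are the following.

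- We characterize the MDF-games with NDH. Apart from the normalization of the farmer's value, they satisfy only monotonicity conditions. Moreover, once the game is fixed, the altruistic allocation can still be any division of the total profit among the distributors (Theorem 4.2).

- We show that one half is the largest bound on the load that guarantees a nonempty core. We also characterize the games allowed by any bound in $(1/2,2/3]$. Already in that range, the distributors' game can be any strictly monotone game (Section 5).

- For $n\ge2$ distributors and load at most $\alpha\in(1/2,1)$, we compute the worst-case factor by which the total profit must be raised to obtain stability. It is $n$ in general, and $n\alpha/(\alpha+(n-1)(1-\alpha))$ when unit margins are nonincreasing. For superadditive games it is at most $\lceil\alpha/(1-\alpha)\rceil$ (Theorem 6.1).

The first result is a representation theorem in the tradition of Shapley and Shubik (1969) for market games and Kalai and Zemel (1982) for flow games. Those models yield only totally balanced games. Our proof borrows the encoding of sets by digits that is standard in knapsack reductions (Karp, 1972). The measure of instability is taken from Bachrach et al. (2009).

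Section 2 fixes the game-theoretic notation. Section 3 recalls the model and gives the small counterexample. Section 4 contains the representation theorem, Section 5 studies the threshold of one half, and Section 6 bounds the subsidy. Section 7 concludes.

## 2 Preliminaries on cooperative games

A TU-game $(P,v)$ consists of a finite set $P$ and a function $v:2^P\to\mathbb R$ with $v(\emptyset)=0$. It is *strictly monotone* if $v(S)<v(R)$ whenever $S\subsetneq R$. It is *superadditive* if $v(S)+v(R)\le v(S\cup R)$ for disjoint $S$ and $R$.

For a vector $x$ we write $x(S)=\sum_{i\in S}x_i$. We call $x$ *stable* if $x(S)\ge v(S)$ for all $S\subseteq P$. The *core* is the set of stable vectors with $x(P)=v(P)$, and a game with a nonempty core is *balanced*.

If $v(P)>0$, the *stability ratio* of the game is
$$\kappa(v)=\frac{\min\{x(P):x\text{ is stable}\}}{v(P)}.$$
The game is balanced exactly when $\kappa(v)=1$. The amount $(\kappa(v)-1)v(P)$ is the cost of stability of Bachrach et al. (2009).

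Weights $\lambda_S\ge0$ on the nonempty coalitions are *balanced* if $\sum_{S\ni i}\lambda_S=1$ for every player $i$. By linear programming duality (Bondareva, 1963; Shapley, 1967), the numerator of $\kappa(v)$ is the maximum of $\sum_S\lambda_Sv(S)$ over balanced weights.

## 3 Cooperation under a harvest constraint

Let $N=\{1,\dots,n\}$ be the set of distributors and let $0$ be the farmer. For $S\subseteq N$ write $S_0=S\cup\{0\}$. Following BGM, an *MDF-situation* is given by these data.

- A harvest $Q>0$, its total cost $C$, and a compensation $\bar b$ per unsold unit.
- A positive unit purchasing cost $b$ on $[0,Q]$, with $b(Q)>C/Q$.
- For each $i\in N$, a unit selling price $p_i$ and a positive unit transport cost $t_i$, with $p_i(0)>t_i(0)+b(0)$.

Each function $f\in\{b,p_i,t_i\}$ is continuous and nonincreasing, and $f(q)q$ is nondecreasing. (BGM write "decreasing", and their examples include constant stretches of all three functions.) We specify $p_i$ and $t_i$ on $[0,Q]$ and extend them as constants.

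A nonempty coalition $S$ chooses orders $q\in\mathbb R_+^S$ with total $q_S=\sum_{i\in S}q_i\le Q$, and earns $\sum_{i\in S}(p_i(q_i)-t_i(q_i))q_i$. It pays $b(q_S)q_S$ if it acts without the farmer, and $(C/Q)q_S+\bar b(Q-q_S)$ if it acts with the farmer. It is convenient to put
$$c=\frac CQ-\bar b,\qquad K=\bar bQ,\qquad g_i(q)=(p_i(q)-t_i(q)-c)\,q,\qquad D(q)=(b(q)-c)\,q-K.$$
The *MDF-game* is then given by $v(\emptyset)=v(\{0\})=0$ and
$$v(S_0)=\max_{q_S\le Q}\Big\{\sum_{i\in S}g_i(q_i)-K\Big\},\qquad v(S)=\max_{q_S\le Q}\Big\{\sum_{i\in S}g_i(q_i)-K-D(q_S)\Big\}.\tag{1}$$

Fix optimal orders $q^{S_0}$ and $q^S$ for these problems. The *load* is the largest of the numbers $q^{S_0}_S/Q$ and $q^S_S/Q$ over all nonempty $S\subseteq N$. The two assumptions of BGM read as follows.

1. **NDH:** the load is less than $1$.
2. **SC:** $\bar b>0$, and $D(q_S^S)\ge0$ for every nonempty $S\subseteq N$.

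Indeed, for $q<Q$ the inequality $D(q)\ge0$ is a rearrangement of their condition $\bar b\le(b(q)-C/Q)\,q/(Q-q)$. Ties cause no difficulty. Our general bounds apply to any choice of optimal orders, and the situations we construct meet the stated assumptions for every choice.

BGM propose three allocations. The *altruistic allocation* is
$$x_0^a=0,\qquad x_i^a=g_i(q_i^{N_0})-K\,\frac{q_i^{N_0}}{q_N^{N_0}}\quad(i\in N).\tag{2}$$
The *farmer compensation allocation* (FC-allocation) $\sigma$ is obtained from $x^a$ by letting each distributor $i$ pay the farmer
$$\beta_i=\min_{i\in S\subseteq N}\frac{v(S_0)-v(S)}{|S|}.$$
The *minimal proportional compensation allocation* (MPC-allocation) is also obtained from $x^a$ by nonnegative payments to the farmer. We will not need their amounts.

**Definition 3.1.** A game $(N_0,w)$ is *admissible* if $w(\{0\})=0$, if $w(S)\le w(S_0)$ for all $S\subseteq N$, and if
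$$w(S)<w(R)\quad\text{and}\quad w(S_0)<w(R_0)\qquad\text{whenever }S\subsetneq R\subseteq N.$$

The next lemma collects the consequences of leaving some product unsold.

**Lemma 3.2.** *Consider an MDF-situation with SC and load at most $\alpha<1$, and let $\emptyset\ne S\subseteq N$. Then:*

(i) *$v(S_0\cup\{i\})\ge v(S_0)+g_i(z)$ for all $i\in N\setminus S$ and $0\le z\le(1-\alpha)Q$;*

(ii) *for $i\in S$, the order $q_i^{S_0}$ maximizes $g_i$ on $[0,\,q_i^{S_0}+(1-\alpha)Q]$;*

(iii) *the game $(N_0,v)$ is admissible.*

**Proof.** At least $(1-\alpha)Q$ units are unsold under $q^{S_0}$. They can be offered to a newcomer, which gives (i), or to a member, which gives (ii).

For (iii), SC and (1) give $v(S)\le v(S_0)$. Fix $i\in N$ and take $z>0$ so small that $z\le(1-\alpha)Q$ and $p_i(z)-t_i(z)>b(0)$. Append the order $z$ for $i$ to the optimal orders of a possibly empty coalition $R\subseteq N\setminus\{i\}$. This is feasible, does not raise the purchasing price, and earns $i$ a positive profit. Hence $v(R\cup\{i\})>v(R)$.

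Since $b(0)>c$, we also have $g_i(z)>0$. So (i) gives $v(R_0\cup\{i\})>v(R_0)$ for $R\neq\emptyset$. Finally, $v(\{0,i\})\ge v(\{i\})>0$. ∎

The following example shows that SC and NDH do not give balancedness.

**Example 3.3.** Take two distributors, $Q=10$, $C=199$, $\bar b=0.1$ and
$$b(q)=\max\{20,\,21-q/4\},\qquad p_i(q)=41-q,\qquad t_i(q)=\min\{19,\,7+45/q\}.$$
Thus each distributor chooses between a carrier charging $19$ per unit and one charging $45$ plus $7$ per unit. A distributor's profit at the purchasing price $20$ is
$$\max\{1-(q-1)^2,\ 4-(q-7)^2\}.$$
Moreover $c=19.8$, $K=1$ and
$$g_i(q)=\max\{1.21-(q-1.1)^2,\ 5.41-(q-7.1)^2\}.$$
If both distributors use the same carrier, these formulas and $q_1+q_2\le10$ bound their joint profit by $2$, with or without the farmer. Since $b(q)\ge20$, with equality for $q\ge4$, we obtain Table 1.

| Coalition | Optimal orders | Total order | Value |
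|---|---|---|---|
| $\{i\}$ | $7$ | $7$ | $4$ |
| $\{0,i\}$ | $7.1$ | $7.1$ | $4.41$ |
| $\{1,2\}$ | $7$ and $1$ | $8$ | $5$ |
| $\{0,1,2\}$ | $7.1$ and $1.1$ | $8.2$ | $5.62$ |

*Table 1: The game of Example 3.3.*

The load is $0.82$, and SC holds because $D(7)=0.4$ and $D(8)=0.6$. However, $v(\{1\})+v(\{2\})=8>v(N_0)$. The game is not superadditive and its core is empty.

This contradicts Proposition 3.3(ii) and (iv) and Theorems 3.4 and 4.6 of BGM. Their equation (1) uses NDH to maximize each $g_i$ separately, and their proof of superadditivity combines optimal orders of disjoint coalitions. In both steps the resulting orders may exceed the harvest.

## 4 The games allowed by SC and NDH

We now prove the converse of Lemma 3.2(iii). Call an MDF-situation *regular* if, on $[0,Q]$:

- all distributors have the same linear price function;
- each total transport cost $t_i(q)q$ is concave and piecewise linear;
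- $b$ falls linearly up to some quantity and is constant afterwards.

Example 3.3 is regular, and BGM use a function $b$ of this shape in their Example 4.7.

We first reduce the construction of regular situations to a finite problem. Given $0<M<Q$ and $\mu>0$, let the farmer's data be
$$C=\mu(Q+M),\qquad \bar b=\mu M/Q,\qquad b(q)=\mu\max\{2,\ 4-2q/M\}.\tag{3}$$
Here $b(q)q$ is nondecreasing and $b(Q)=2\mu>C/Q$. We have $c=\mu$, $K=\mu M$ and
$$D(q)=\begin{cases}\mu(M-q)(2q-M)/M,&0\le q\le M,\\ \mu(q-M),&q\ge M.\end{cases}\tag{4}$$
In particular, $D(M)=0$ and $D(q)\ge0$ for $q\ge M/2$. On $[0,\infty)$, the function $D$ is $3\mu$-Lipschitz and satisfies
$$D(q)\ge-\mu(q-M)^2/M.\tag{5}$$

A *lot* is a pair $(a,y)$, with *size* $a\in(0,Q)$ and *yield* $y\in\mathbb R$. Suppose that each distributor owns finitely many lots. A *plan* $\pi$ for $S$ selects at most one lot from each member of $S$. Its size $a(\pi)$ and yield $y(\pi)$ are the sums over the selected lots. The plan is *full* if it selects a lot from every member, and *feasible* if $a(\pi)\le Q$. Its worths with and without the farmer are
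$$W_0(\pi)=y(\pi)-K,\qquad W(\pi)=W_0(\pi)-D(a(\pi)).$$

**Lemma 4.1.** *Suppose that, among the feasible plans for each nonempty $S\subseteq N$,*

(a) *every maximizer of $W_0$ is full and has size less than $Q$;*

(b) *every maximizer of $W$ is full and has size $M$.*

*Then (3) extends to a regular MDF-situation with SC and NDH in which $v(S_0)=\max W_0$ and $v(S)=\max W$. The optimal orders are exactly the vectors of lot sizes of the maximizing plans. If a maximizer of $W_0$ selects the lot $(a,y)$ from $i$, then $g_i(a)=y$.*

**Proof.** For $\gamma>0$ put $\delta=2\mu/\gamma$. Let $\mathcal L_i$ consist of the lots of $i$ and the *dummy lot* $(\delta,\gamma\delta^2)$. Take $\gamma$ so large that $\delta<Q$, that $\gamma>n\mu/M$, and that $\gamma a^2>y$ for every lot other than the dummy. Define
$$p_i(q)=\mu+\gamma(2Q-q),\qquad t_i(q)=\min_{(a,y)\in\mathcal L_i}\Big\{2\gamma(Q-a)+\frac{\gamma a^2-y}{q}\Big\}.$$
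For small $q$ the dummy lot attains the minimum, so we set $t_i(0)=2\gamma(Q-\delta)$.

The function $t_i$ is positive, continuous and nonincreasing, and $t_i(q)q$ is a minimum of increasing affine functions. Also, $p_i(q)q$ increases on $[0,Q]$, and $p_i(0)-t_i(0)=5\mu>b(0)$. We therefore have a regular MDF-situation. Expanding gives
$$g_i(q)=\max_{(a,y)\in\mathcal L_i}\{y-\gamma(q-a)^2\}.\tag{6}$$

Fix $S$. Let $E=0$ for the problem with the farmer and $E=D$ for the problem without. Given a plan $\pi$, assign the dummy lot to the members who have no lot. Denote the resulting lots by $(a_i,y_i)$, with total size $A$ and total yield $Y$. As $\gamma\to\infty$, we have $A\to a(\pi)$ and $Y\to y(\pi)$. By (6), the objective in (1) is the maximum over all plans, feasible or not, of
$$F_\pi(q)=Y-K-E(q_S)-\gamma\sum_{i\in S}(q_i-a_i)^2.$$
By the Cauchy–Schwarz inequality,
$$\sum_{i\in S}(q_i-a_i)^2\ge(q_S-A)^2/n.\tag{7}$$

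If $\pi$ is infeasible, (7) shows that the maximum of $F_\pi$ over $q_S\le Q$ tends to $-\infty$. If $\pi$ is feasible, (7) and the Lipschitz bound give
$$F_\pi(q)\le Y-K-E(A)+\max_{z\ge0}\Big\{3\mu z-\frac{\gamma z^2}{n}\Big\}=Y-K-E(A)+\frac{9n\mu^2}{4\gamma},$$
and the right side tends to the worth of $\pi$.

Suppose now that $\pi$ is maximizing, so that it involves no dummy lot. Then $F_\pi$ has the unique maximizer $(a_i)_{i\in S}$, where it equals the worth of $\pi$. This is clear for $E=0$. For $E=D$ it follows from $A=M$, (5), (7) and $\gamma>n\mu/M$.

There are finitely many coalitions and plans. Hence, for large $\gamma$, only maximizing plans attain the maxima in (1). This proves the claims on values and orders. NDH follows from (a) and (b), and SC follows from $D(M)=0$. Finally, in a maximizer of $W_0$ we have $g_i(a_i)\ge y_i$ by (6), and both sides sum to $v(S_0)+K$. So equality holds for each $i$. ∎

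To apply the lemma we encode coalitions in binary. For $J\subseteq N$ and $\emptyset\neq R\subseteq N$, let
$$e(J)=\sum_{j\in J}2^{j-1},\qquad R^-=R\setminus\{\max R\}.$$
The last member of $R$ will own a large lot that falls short of $M$ by exactly $e(R^-)$. Only the other members of $R$ can fill this gap exactly. This leads to the main result of the paper.

**Theorem 4.2.** *A game $(N_0,w)$ is the MDF-game of a situation with SC and NDH if and only if it is admissible.*

*Moreover, let $w$ be admissible and let $x\in\mathbb R^N$ satisfy $x(N)=w(N_0)$. Then the situation can be chosen regular, with unique optimal orders, with load at most $1-2^{-n-2}$, and with $x_i^a=x_i$ for all $i\in N$.*

**Proof.** Necessity is Lemma 3.2(iii). For sufficiency, put $X=\sum_i|x_i|$ and use (3) with
$$M=2^n,\qquad Q=M+\tfrac34,\qquad \mu>4(w(N_0)+X).$$
Let $M^*=M+\frac14$ if $w(N_0)>w(N)$, and $M^*=M$ otherwise. Set $\nu=K/M^*$, so that $\mu/2\le\nu\le\mu$. The lots are the following.

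- Each $j<n$ owns the *small lot* $(2^{j-1},y_j)$, where $y_j=\nu2^{j-1}+x_j$.
- For each nonempty $R\subseteq N$, distributor $\max R$ owns the *first large lot* of $R$,
$$\big(M-e(R^-),\ K+w(R)-y(R^-)\big).$$
- If $w(R_0)>w(R)$, that distributor also owns the *second large lot* of $R$,
$$\big(M+\tfrac14-e(R^-),\ K+w(R_0)-y(R^-)\big).$$

Large lots have size at least $M/2+1$, so a feasible plan contains at most one. Consider a feasible plan for $S$, and let $J$ be the set of members who supply small lots. We distinguish three cases.

*Case 1: there is no large lot.* The size is $e(J)\le M/2-1$, so
$$W_0=\nu(e(J)-M^*)+x(J)\le X-\nu<0.$$
Also $K+D(q)=(b(q)-\mu)q\ge2\mu q$ for $q\le M/2$. Hence $W\le x(J)-\mu e(J)\le0$.

*Case 2: there is a large lot of $R$, and $J\ne R^-$.* The integer $e(J)-e(R^-)$ is nonzero. It must be negative, because the plan is feasible and $Q<M+1$. The size exceeds $M/2$, so
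$$W\le W_0\le w(R_0)+y(J)-y(R^-)\le w(N_0)+X-\nu<0.$$

*Case 3: there is a large lot of $R$, and $J=R^-$.* The members who supply lots are exactly those of $R$. Such a plan is available precisely when $R\subseteq S$. With the first large lot, its size is $M$ and $W=W_0=w(R)$. With the second, its size is $M+\frac14$, and
$$W_0=w(R_0),\qquad W=w(R_0)-\mu/4<0.$$

By admissibility, $W$ has a unique maximizer. It is the plan of Case 3 with the first large lot of $S$, and its worth is $w(S)>0$. Likewise $W_0$ has a unique maximizer, of worth $w(S_0)$. It uses the second large lot of $S$ if that lot exists, and the first otherwise. Both plans are full, so Lemma 4.1 gives a regular situation with game $w$. Its load is at most
$$\frac{M+1/4}{M+3/4}\le1-2^{-n-2}.$$

In the coalition $N_0$, the total order is $M^*$ and each $j<n$ orders its small lot. By (2),
$$x_j^a=y_j-K2^{j-1}/M^*=x_j.$$
Since $x^a(N)=w(N_0)=x(N)$, also $x_n^a=x_n$. ∎

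Thus any property of the game that follows from SC and NDH already follows from Definition 3.1. The second part of the theorem shows that the altruistic and FC-allocations are not determined by the game. It also shows that no further hypothesis on the game alone, not even convexity, can guarantee their stability.

**Corollary 4.3.** *Let $n\ge2$. Every admissible game arises from a regular situation with SC and NDH in which none of the altruistic, FC- and MPC-allocations belongs to the core.*

**Proof.** Apply Theorem 4.2 with $x_1<0$. Each of the three allocations gives distributor $1$ at most $x_1$, whereas $v(\{1\})>0$. ∎

Our construction leaves only an exponentially small part of the harvest unsold. The next proposition shows that this is unavoidable for almost every admissible game.

**Proposition 4.4.** *Consider an MDF-situation with SC, NDH and $n\ge2$. If the values $v(S_0)$, for $\emptyset\ne S\subseteq N$, are linearly independent over the rationals, then the load exceeds $1-n/(2^n-2)$.*

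**Proof.** Write the load as $1-\ell$, with $0<\ell<1$, and fix $i\in N$. Let $S$ and $R$ contain $i$. If $g_i(q_i^{S_0})<g_i(q_i^{R_0})$, then $q_i^{R_0}>q_i^{S_0}+\ell Q$ by Lemma 3.2(ii). All these orders lie in $[0,(1-\ell)Q]$. Hence $g_i(q_i^{S_0})$ takes fewer than $1/\ell$ values as $S$ varies.

By (1), the numbers $v(S_0)$ are therefore integer combinations of $K$ and fewer than $n/\ell$ other reals. Independence requires $2^n-1<1+n/\ell$, that is, $\ell<n/(2^n-2)$. ∎

Consequently, the unsold fraction that can be required without excluding any admissible game is $2^{-n+O(\log n)}$.

## 5 Cooperation when half of the harvest remains

Proposition 4.4 suggests that a moderate bound on the load could restore stability. We now identify the exact bound. The first theorem justifies the two steps of BGM discussed after Example 3.3. Once they are justified, the argument for the core is theirs.

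**Theorem 5.1.** *Consider an MDF-situation with SC and load at most $1/2$. Then:*

(i) *$v(S_0)=\sum_{i\in S}v(\{0,i\})+(|S|-1)\bar bQ$ for every nonempty $S\subseteq N$;*

(ii) *$v$ is superadditive;*

(iii) *the altruistic and FC-allocations belong to the core.*

**Proof.** Here and below, let $m_i=\max_{[0,Q]}g_i=v(\{0,i\})+K$.

(i) The maximum $m_i$ is attained at $q_i^{\{0,i\}}\le Q/2$. Lemma 3.2(i) and induction give $v(S_0)\ge m(S)-K$. The reverse inequality follows from (1).

(ii) Let $S,R\subseteq N$ be disjoint and nonempty. Their optimal orders are jointly feasible and $b$ is nonincreasing, so $v(S)+v(R)\le v(S\cup R)$. Moreover,
$$v(S_0)+v(R)\le v(S_0)+v(R_0)=v(S_0\cup R)-K,$$
and $v(\{0\})+v(R)\le v(R_0)$.

(iii) Both allocations are efficient. By (i), $g_i(q_i^{N_0})=m_i$ for every $i$. So (2) gives $x^a(S)\ge m(S)-K=v(S_0)\ge v(S)$ for nonempty $S$. Next, $\beta_i\ge0$ and $\beta(S)\le v(S_0)-v(S)$. Therefore $\sigma_0\ge0$, $\sigma(S)\ge v(S)$ and $\sigma(S_0)\ge x^a(S)\ge v(S_0)$. ∎

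Parts (i) and (iii) also hold under SC and NDH if every $g_i$ is concave on $[0,Q]$, since Lemma 3.2(ii) then gives $g_i(q_i^{S_0})=m_i$. The model does not assume this, and Example 3.3 shows that a choice between two carriers can violate it.

Just above one half, the coalitions with the farmer keep some structure. The other coalitions are restricted only by admissibility.

**Theorem 5.2.** *Let $1/2<\alpha\le2/3$. A game $(N_0,w)$ is the MDF-game of a situation with SC and load at most $\alpha$ if and only if it is admissible and there are numbers $s_i>0$ and $d_i\in\mathbb R$ such that*
$$w(S_0)=s(S)+\max_{i\in S}d_i\qquad\text{for all nonempty }S\subseteq N.\tag{8}$$
*In that case the situation can be chosen regular.*

**Proof.** *Necessity.* Admissibility is Lemma 3.2(iii). Let $s_i=\max_{[0,Q/3]}g_i>0$ and $d_i=m_i-K-s_i$. At most one member of $S$ orders more than $Q/3$ in $q^{S_0}$. Hence
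$$v(S_0)\le\max_{i\in S}\{m_i+s(S\setminus\{i\})\}-K=s(S)+\max_{i\in S}d_i.$$
For the reverse inequality, start from $\{0,i\}$ and add the other members of $S$ one at a time, using Lemma 3.2(i).

*Sufficiency.* Relabel the distributors so that $d_1\le\dots\le d_n$. Since $\alpha>1/2$, there is an integer $M$ such that $Q=2(M-2^n)$ satisfies $M+2^n\le\alpha Q$. This implies $M\ge7\cdot2^n$. Use (3) with $\mu>3(w(N_0)+s(N))$ and the following lots.

- Each $j\in N$ owns the small lot $(2^{j-1},s_j)$.
- Each $i\in N$ owns the large lot $(M+1,\ K+s_i+d_i)$.
- For each nonempty $R\subseteq N$, distributor $\max R$ owns the large lot of $R$,
$$\big(M-e(R^-),\ K+w(R)-s(R^-)\big).$$

Every large lot has size greater than $M-2^n=Q/2$, and hence greater than $2M/3$. A plan is therefore feasible exactly when it has at most one large lot, and its size is then at most $M+2^n\le\alpha Q$. By (8) and $w(R)\le w(R_0)$, every large lot owned by $i$ has yield at most $K+s_i+d_i$.

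Consider a feasible plan for $S$, and let $J$ be the set of members who supply small lots. If there is no large lot, then $W_0\le s(N)-K<0$. Since $K+D(q)\ge\mu q$, also $W\le s(J)-\mu e(J)\le0$.

Suppose that $i$ supplies a large lot. Then
$$W_0\le s(J\cup\{i\})+d_i\le w(S_0),$$
and equality forces $J\cup\{i\}=S$. Equality is attained when $\max S$ supplies the lot of size $M+1$ and all other members supply small lots. Thus $\max W_0=w(S_0)$, and condition (a) of Lemma 4.1 holds.

The size of a plan with a large lot is an integer greater than $2M/3$. If it differs from $M$, then (4) gives $D\ge\mu/3$, so $W\le w(N_0)-\mu/3<0$. It equals $M$ exactly when the plan uses the large lot of some $R\subseteq S$ and $J=R^-$. In that case $W=w(R)$. By admissibility, the maximum of $W$ is $w(S)$ and is attained only for $R=S$. So condition (b) holds, and Lemma 4.1 completes the proof. ∎

**Corollary 5.3.** *Let $1/2<\alpha<1$ and let $(N,u)$ be any strictly monotone game. There is a regular MDF-situation with SC and load at most $\alpha$ such that $v(S)=u(S)$ for all $S\subseteq N$ and $v(N_0)=u(N)$.*

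**Proof.** For nonempty $S$, set $w(S)=u(S)$ and $w(S_0)=u(N)-\eta|N\setminus S|$, and let $w(\{0\})=0$. For small $\eta>0$ this game is admissible. It satisfies (8) with $s_i=\eta$ and $d_i=u(N)-n\eta$. Apply Theorem 5.2 with the bound $\min\{\alpha,2/3\}$. ∎

A core allocation of this game must give the farmer zero, so the core is empty whenever that of $u$ is. Hence the constant $1/2$ in Theorem 5.1 cannot be raised for any $n\ge2$.

## 6 The subsidy needed to sustain cooperation

When the load exceeds one half, cooperation may require an outside subsidy. The last theorem bounds it. We say that a situation has *nonincreasing margins* if every $p_i-t_i$ is nonincreasing on $[0,Q]$. This holds, for instance, when unit transport costs are constant.

**Theorem 6.1.** *Let $n\ge2$ and $1/2<\alpha<1$. Consider the MDF-situations with $n$ distributors, SC and load at most $\alpha$.*

(i) *The supremum of $\kappa(v)$ is $n$, and it is the same over regular situations.*

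(ii) *Over situations with nonincreasing margins, the supremum of $\kappa(v)$ is*
$$\frac{n\alpha}{\alpha+(n-1)(1-\alpha)}.$$

(iii) *Over situations with a superadditive game, the supremum of $\kappa(v)$ lies between $2-1/n$ and $\lceil\alpha/(1-\alpha)\rceil$. In particular, for $\alpha\le2/3$ the best bound valid for all $n$ is $2$.*

**Proof.** (i) Paying $v(N_0)$ to each distributor and nothing to the farmer is stable, so $\kappa(v)\le n$. Conversely, apply Corollary 5.3 with $u(S)=1+\varepsilon|S|$ for nonempty $S$. The constraints of the singletons give $\kappa(v)\ge n/(1+n\varepsilon)$.

(ii) Let $\rho=(1-\alpha)/\alpha<1$. The claimed value is $n/(1+(n-1)\rho)$.

*Upper bound.* Nonincreasing margins give $g_i(\rho q)\ge\rho g_i(q)$. The order $\rho q_i^{\{0,i\}}$ is at most $(1-\alpha)Q$ and yields at least $\rho m_i$. By Lemma 3.2(i),
$$v(N_0)\ge v(S_0)+\rho\,m(N\setminus S)\qquad\text{for all nonempty }S\subseteq N.$$
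Take balanced weights $\lambda$ on $N$, and put $\Lambda=\sum_S\lambda_S\in[1,n]$ and $U=\sum_S\lambda_Sv(S_0)$. Since $v(S_0)\le m(S)$, we have $U\le m(N)$. Summing the displayed inequalities with these weights,
$$\Lambda v(N_0)\ge U+\rho(\Lambda-1)m(N)\ge(1+\rho(\Lambda-1))\,U.$$
The ratio $\Lambda/(1+\rho(\Lambda-1))$ increases with $\Lambda$, so
$$U\le\frac{n\,v(N_0)}{1+(n-1)\rho}.$$
By duality, some $x\in\mathbb R^N$ with at most this total satisfies $x(S)\ge v(S_0)\ge v(S)$ for all $S\subseteq N$. Together with $x_0=0$, it is stable.

*Lower bound.* Choose $a\in(1/2,\alpha)$ and $s\in((1-a)/a,\,1)$, and let $\delta=(\alpha-a)/n$. Define
$$h_1(q)=\min\{sq/\delta,\ s+\delta-q\},\qquad h_2(q)=\min\{q/a,\ 1+a-q\},\qquad h=\max\{h_1,h_2\}.$$
Thus $h_1$ peaks at $\delta$ with value $s$, and $h_2$ peaks at $a$ with value $1$. The quotient $h(q)/q$ is continuous and nonincreasing, and it is a positive constant near $0$. All slopes of $h$ are at least $-1$. So, for small $\varepsilon>0$, the data
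$$Q=1,\qquad C=1-\varepsilon,\qquad\bar b=\varepsilon,\qquad b\equiv t_i\equiv1,\qquad p_i(q)=2+h(q)/q$$
form an MDF-situation with nonincreasing margins. Here $D(q)=\varepsilon(2q-1)$. Coalition $S$ maximizes $\sum_ih(q_i)$, and $S_0$ maximizes $\sum_ih(q_i)+D(q_S)$.

Assign one of the branches $h_1,h_2$ to each member of $S$. If nobody uses $h_2$, the sum is at most $s|S|$. If at least two members use it, the sum is at most $1/a+s(|S|-2)$. Both bounds are less than $1+s(|S|-1)$. That value is attained exactly when one member orders $a$ and the others order $\delta$.

For small $\varepsilon$, the same orders are the optimal ones with the farmer. Indeed, $|D|\le\varepsilon$ on $[0,1]$, and adding $2\varepsilon q$ does not move the peak of either branch. All optimal totals lie in $(1/2,\alpha)$, so SC and the bound on the load hold.

Finally, $v(\{i\})=1$ and $v(N_0)\le1+(n-1)s+\varepsilon$. Hence
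$$\kappa(v)\ge\frac n{1+(n-1)s+\varepsilon}.$$
Letting $a\to\alpha$, $s\to\rho$ and $\varepsilon\to0$ proves the claim.

(iii) *Upper bound.* Let $H$ be the set of distributors with $q_i^{N_0}>(1-\alpha)Q$. If there are none, let $H$ consist of any one distributor. In both cases $|H|<\alpha/(1-\alpha)$, so $|H_0|\le\lceil\alpha/(1-\alpha)\rceil$.

For $i\in N\setminus H$ put $z_i=g_i(q_i^{N_0})$, which is nonnegative by Lemma 3.2(ii). For every $S\subseteq N\setminus H$,
$$v(H_0\cup S)+z(N\setminus(H\cup S))\le v(N_0)\le v(H_0)+z(N\setminus H).\tag{9}$$
The first inequality follows from Lemma 3.2(i), and the second from restricting $q^{N_0}$ to $H$. Hence $v(H_0\cup S)\le v(H_0)+z(S)$. Superadditivity then gives $v(S)\le z(S)$.

Pay $v(H_0)$ to each member of $H_0$, and pay $z_i$ to every other player $i$. We have just seen that coalitions disjoint from $H_0$ receive at least their value. A coalition $R$ that meets $H_0$ receives at least
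$$v(H_0)+z(R\setminus H_0)\ge v(H_0\cup R)\ge v(R).$$
By (9) with $S=\emptyset$, the total paid is at most $|H_0|\,v(N_0)$.

*Lower bound.* We perturb the classical apex game. Call $R\subseteq N_0$ winning if it contains $N$ or some pair $\{0,i\}$. Let $w(R)=\varepsilon|R\cap N|$, plus $1$ if $R$ is winning. Any two winning coalitions intersect, so $w$ is superadditive. It is admissible and satisfies (8) with $s_i=\varepsilon$ and $d_i=1$. By Theorem 5.2, it arises with SC and load at most $\alpha$.

The weights $1/n$ on each pair $\{0,i\}$ and $1-1/n$ on $N$ are balanced. They give $\kappa(w)\ge(2-1/n)/(1+n\varepsilon)$. ∎

The dependence on $\alpha$ in part (iii) cannot be removed. Following Bachrach et al. (2009), let the distributors be the $n=k^2+k+1$ points of a projective plane of prime order $k$. Set $w(S)=w(S_0)=\varepsilon|S|$, plus $1$ if $S$ contains a line. This game is superadditive and admissible, so Theorem 4.2 realizes it with SC and NDH. Weight $1/(k+1)$ on each line and weight $1$ on $\{0\}$ give $\kappa(w)>\sqrt n-1$ for small $\varepsilon$. This is essentially the worst possible, since every nonnegative superadditive game with $n+1$ players has $\kappa\le\sqrt{n+1}$ (Bachrach et al., 2009, Theorem 3.5).

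## 7 Concluding Remarks

We have determined the class of MDF-games with sustainable compensation and no depletion of the harvest. It is the class of all admissible games, even for regular situations. The superadditivity and core statements of BGM become correct when no coalition orders more than half of the harvest, and no larger fraction suffices. Above one half, nonincreasing margins or superadditivity limit the subsidy needed for stability, but neither guarantees a nonempty core.

Several questions remain open. The first is to extend Theorem 5.2 to fixed bounds on the load between $2/3$ and $1$. The second is to close the gap, a factor of about $4n$, between the unsold fractions in Theorem 4.2 and Proposition 4.4. The third is to find the exact bound in Theorem 6.1(iii) for $\alpha>2/3$. Finally, our representations use exponentially many transport tariffs, and it would be useful to describe the games that arise when each distributor has only a few carriers.

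## References

Bachrach, Y., Elkind, E., Meir, R., Pasechnik, D., Zuckerman, M., Rothe, J. and Rosenschein, J. S. (2009). The cost of stability in coalitional games. arXiv:0907.4385.

Bekolli, A., Guardiola, L. A. and Meca, A. (2023). Profit allocation in agricultural supply chains: exploring the nexus of cooperation and compensation. arXiv:2307.11065, version of July 2023.

Bondareva, O. N. (1963). Some applications of linear programming methods to the theory of cooperative games. *Problemy Kibernetiki* 10, 119–139.

Chen, X. (2009). Inventory centralization games with price-dependent demand and quantity discount. *Operations Research* 57, 1394–1406.

Guardiola, L. A., Meca, A. and Puerto, J. (2023). Allocating the surplus induced by cooperation in distribution chains with multiple suppliers and retailers. *Journal of Mathematical Economics* 108, 102889.

Guardiola, L. A., Meca, A. and Timmer, J. (2007). Cooperation and profit allocation in distribution chains. *Decision Support Systems* 44, 17–27.

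Kalai, E. and Zemel, E. (1982). Totally balanced games and games of flow. *Mathematics of Operations Research* 7, 476–478.

Karp, R. M. (1972). Reducibility among combinatorial problems. In *Complexity of Computer Computations*, Plenum, 85–103.

Shapley, L. S. (1967). On balanced sets and cores. *Naval Research Logistics Quarterly* 14, 453–460.

Shapley, L. S. and Shubik, M. (1969). On market games. *Journal of Economic Theory* 1, 9–25.
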